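# How Many Priority Policies Does a TDD Cell Need? A Logarithmic Trade-off under Independent Fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a time division duplex (TDD) cell in which some users transmit to the base station and others communicate through it. The links fade independently and adapt their bit rates. We ask how many priority policies must be mixed in order to carry a fraction $1-\epsilon$ of a given point of the stability region. The policies rank (link, bit rate) pairs, and the scheduler may raise the SNR thresholds of the links. We prove that $350\ln(2/\epsilon)$ policies always suffice, whatever the number of users, the number of bit rates and the fading distributions. Conversely, $\ln(1/\epsilon)-O(\ln\ln(1/\epsilon))$ policies are necessary in some symmetric cells with ON/OFF links. The worst-case number is therefore $\Theta(\log(1/\epsilon))$, whereas general Carathéodory-type bounds grow either with the number of users or polynomially in $1/\epsilon$. For ON/OFF links, we also show that a single policy guarantees exactly the fraction $0.7701\ldots$ of the region.

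**Index Terms:** Stability region, priority policies, time sharing, polymatroids, TDD cellular networks.

## I. Introduction

In a TDD cell, the uplinks and downlinks compete for the same slots. When two users (UEs) communicate through the base station (BS), their data needs one uplink and one downlink transmission, and it waits at the BS in between. Under bursty traffic, the performance of the cell is measured by its stability region, the set of arrival rates that some scheduler can carry.

Ibrahim, Assaad, Sayrac and Ephremides [1] study this region through *priority policies*. Such a policy is a fixed ranking, and each slot goes to the first candidate that is able to transmit. They treat all other schedulers as convex combinations of these policies, and they trade the precision of the region against the number of corner points that describe it. For a symmetric cell with $N$ communications and two bit rates, their approximation uses up to $2^{K_0}N!/(N-K_0)!$ points, where $K_0$ depends on the precision and on the channel.

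A base station, however, operates at only one point of the region. This suggests a different question: **how many priority policies does one operating point need, if every user accepts a loss of a fraction $\epsilon$ of its rate?**

The region itself is well understood. For one-hop ON/OFF links it was determined in [2]. The recent work [3] describes its geometry in general finite environments and computes schedulers that specify a decision for each joint channel state. The known bounds on the size of a mixture come from general convexity.

Carathéodory's theorem gives a size linear in the dimension. It is used in this way for priority scheduling in [4] and for single-item auctions in [5]. Approximate Carathéodory theorems remove the dimension, at the price of order $1/\epsilon^2$ vertices for an additive error $\epsilon$, and this order is tight for general polytopes [6]. Bounds logarithmic in $1/\epsilon$ are also known, but their constants depend on the distance to the boundary or on the dimension [6]–[8]. To our knowledge, no previous bound for the stability region is both logarithmic in $1/\epsilon$ and uniform over cells and operating points.

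Our results assume independent fading and adjustable SNR thresholds. They are the following.

- At most $350\ln(2/\epsilon)$ priority policies carry a fraction $1-\epsilon$ of any point of the region (Theorem 5). The loss is relative for every user, and the bound contains no parameter of the cell.
- In some symmetric ON/OFF cell, $m$ policies must lose a fraction $e^{-m-O(\ln m)}$ (Theorem 6). This remains true if the policy and the thresholds are chosen in every slot from the queue lengths. The logarithmic order is therefore optimal.
- With ON/OFF links, the fraction guaranteed by one policy is exactly $0.7701\ldots$ (Theorem 7).

The upper bound starts from the fraction parameter by which [1] divides slots between an uplink and its downlink. We apply it recursively to groups of links, using the merging argument that Rimoldi and Urbanke introduced for rate splitting [9]. This represents an operating point by a tree of fractions. The main work is to realize all these fractions with the same few orders.

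Section II presents the model. Section III uses three UEs to show why the two hops of a communication must be ranked separately. Section IV treats the multi-UE case, Section V evaluates the bounds, and Section VI concludes. The proofs are in the appendices.

## II. System Model

### A. System of queues

The cell has $K$ *UE2UE communications*, each with an uplink and a downlink, and $U$ *UE2BS communications*, each with an uplink. Each of the $n=2K+U$ links has an infinite queue $Q_\ell$, initially empty. At most one link transmits per slot. The output of a UE2UE uplink joins the queue of the corresponding downlink.

Exogenous arrivals are i.i.d. over slots and independent of the channels, with mean $\lambda\in\mathbb R_+^{K+U}$. The vector $\hat\lambda\in\mathbb R_+^n$ assigns to each link the arrival rate of its communication.

### B. Bit rates and channel quality

The bit rates are $r_1>\dots>r_M=0$, and $M=2$ is the ON/OFF case. Link $\ell$ can use rate $r_k$ when $\mathrm{SNR}_\ell\ge\gamma_{\ell,k}$, where $\gamma_{\ell,1}\ge\dots\ge\gamma_{\ell,M-1}$. The SNRs are independent across links and i.i.d. over slots, with continuous distributions. We assume that $G_{\ell,k}=\mathbb P[\mathrm{SNR}_\ell<\gamma_{\ell,k}]$ is positive. The Rayleigh model of [1] meets these assumptions.

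With $G_{\ell,0}=1$, define the *mass* of the pair $(\ell,k)$ by

$$a_{\ell,k}=\ln\,(G_{\ell,k-1}/G_{\ell,k}),\qquad 1\le k<M .$$

The pairs of positive mass are called *entries* and form a set $E$, which we assume nonempty. The other pairs correspond to channel states of probability zero. For $S\subseteq E$ and a vector $x$, we write $x(S)=\sum_{i\in S}x_i$.

The scheduler may use thresholds higher than the nominal ones. In particular, it can obtain any masses $a'$ with $0<a'_i\le a_i$. By continuity, it suffices to choose $\gamma'_{\ell,k}\ge\gamma_{\ell,k}$ such that

$$\mathbb P[\mathrm{SNR}_\ell<\gamma'_{\ell,k}]=\exp\Big(-\sum_{k'\le k}a'_{\ell,k'}\Big).$$

### C. Priority policies

A *priority policy* is an order of $E$ in which the entries of each link appear by decreasing bit rate. The slot goes to the first entry $(\ell,k)$ whose threshold is met and whose queue is nonempty. Link $\ell$ then transmits at rate $r_k$.

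**Definition 1.** An *$m$-policy scheduler* consists of at most $m$ priority policies, a probability distribution on them, and one set of thresholds that are at least the nominal ones. A policy is drawn independently in each slot.

For any order $\pi$ of $E$, put

$$y_i^\pi=(1-e^{-a_i})\exp\Big(-\sum_{j\text{ before }i}a_j\Big).\tag{1}$$

If $\pi$ is a priority policy and no queue is empty, then $y_i^\pi$ is the probability that entry $i$ gets the slot. Indeed, given that all earlier entries miss their thresholds, entry $i$ misses its own with probability $e^{-a_i}$. The mean service rates are then $Ty^\pi$, where $(Tx)_\ell=\sum_kr_kx_{\ell,k}$.

Let $\mathcal B(a)$ be the convex hull of the vectors $y^\pi$ over *all* orders of $E$. The function $S\mapsto1-e^{-a(S)}$ is nondecreasing and submodular, so Edmonds' theorem [10] gives

$$\mathcal B(a)=\big\{x\ge0:\ x(S)\le1-e^{-a(S)}\ \text{ for all } S\subseteq E,\ \ x(E)=1-e^{-a(E)}\big\}.\tag{2}$$

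The same theorem shows that every $x\ge0$ satisfying the inequalities in (2) is dominated componentwise by a point of $\mathcal B(a)$.

### D. Stability region

The system is *stable* if $\lim_{q\to\infty}\sup_t\mathbb P[Q_\ell(t)>q]=0$ for all $\ell$. The stability region $\mathcal R$ is the closure of the set of vectors $\lambda$ that some scheduler, of any kind, stabilizes. The following facts are standard.

**Lemma 2.**

(i) If $\lambda\in\mathcal R$, then $\hat\lambda\le Tx$ for some $x\in\mathcal B(a)$.

(ii) Consider a scheduler as in Definition 1, with policies $\pi_j$ and probabilities $w_j$. Let $\mu=\sum_jw_jTy^{\pi_j}$, computed with its own thresholds. It stabilizes $\lambda$ if $\hat\lambda_\ell<\mu_\ell$ for every link with $\hat\lambda_\ell>0$.

*Proof:* See Appendix A.

## III. Three-UEs Scenario

In the multi-UE analysis of [1], the two hops of a UE2UE communication share one priority level, and a fraction $\alpha$ arbitrates between them. Our policies rank the hops separately. The following example shows that this is necessary.

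Take $K=U=1$, with ON/OFF links that carry one packet per slot. The UE2UE uplink, its downlink and the UE2BS uplink are ON with probabilities $p_s=1/4$, $p_d=2/3$ and $p_u=1/2$. By (1), the order $(s,u,d)$ offers these links the rates $\mu_s=1/4$, $\mu_u=3/8$ and $\mu_d=1/4$. Hence $(\lambda_s,\lambda_u)=(1/4,3/8)$ lies in $\mathcal R$, and at this point $2\lambda_s+\lambda_u=7/8$.

Now rank whole communications, and suppose that the BS queue is stable.

- If the UE2UE communication is first, it occupies a fraction $2\lambda_s$ of the slots. Thus $\lambda_s\le1/4$ and $\lambda_u\le(1-2\lambda_s)/2$.
- If the UE2BS communication is first, then $\lambda_u\le1/2$ and $\lambda_s\le(1-\lambda_u)/4$.

In both cases $2\lambda_s+\lambda_u\le3/4$, and this inequality passes to the convex hull. For these parameters, the region of [1, Theorem 6], taken with admissible fractions $\alpha\in[0,1]$, is therefore strictly smaller than $\mathcal R$. Our results refer to the full region $\mathcal R$ and do not rely on that theorem.

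## IV. Multi-UE Scenario

We first represent a point of $\mathcal B(a)$ exactly by a tree. We then replace the tree by a few orders and deduce the trade-off between precision and complexity.

### A. Exact representation by a tree of fractions

Fix $x\in\mathcal B(a)$ and let $c=a(E)$. For nonempty $S\subseteq E$, define

$$q_S=e^{-a(S)},\qquad \theta_S=\frac{x(S)}{1-q_S}.$$

If the entries of $S$ are always ranked consecutively, then $\theta_S$ is the fraction of slots that must reach $S$ for it to receive $x(S)$. Note that $\theta_E=1$.

**Lemma 3.** There is a binary tree with root $E$ and with the singletons as leaves that has the following properties. Each internal node $S$ is the disjoint union of its children $A$ and $B$, and there are $t_A,t_B\ge0$ with

$$\theta_S=t_A+t_B,\qquad\theta_A=t_A+q_Bt_B,\qquad\theta_B=t_B+q_At_A.\tag{3}$$

Moreover,

$$\sum_{S\text{ internal}}\sigma_S\le c,\qquad\text{where }\ \sigma_S=\min\Big\{\ln\frac{\theta_A}{q_B\theta_S},\ \ln\frac{\theta_B}{q_A\theta_S}\Big\}\ge0.\tag{4}$$

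*Proof:* See Appendix B.

By (3), the point $x$ is attained by placing $A$ before $B$ with probability $t_A/\theta_S$, independently at all nodes. This uses up to $2^{|E|-1}$ orders. The existence of such a tree follows the argument of [9]. The additional bound (4) is needed to control the cost of rounding it.

**Theorem 4.** Let $a$ be positive masses of total $c$, let $x\in\mathcal B(a)$ and let $0<\delta<1$. There are orders $\pi_1,\dots,\pi_m$ of $E$, weights $w_j>0$ of sum $1-\delta$, and a point $z\in\mathcal B(a)$ such that

$$x=\sum_{j=1}^mw_jy^{\pi_j}+\delta z,\qquad m\le3+51\ln(1/\delta)+240\,c.\tag{5}$$

*Proof:* See Appendix C.

The bound does not involve the number of entries. Rounding one node is a subset-sum problem, which can be solved when no term is large compared with the sum of those before it. But each decision changes the terms seen by the descendants, and the depth of the tree is unbounded. The proof handles the orders in triples. Each triple supplies one binary digit and corrects its own accumulated drift.

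### B. Precision versus complexity

**Theorem 5.** Consider any cell satisfying the assumptions of Section II. For every $\lambda\in\mathcal R$ and $0<\epsilon<1$, the vector $(1-\epsilon)\lambda$ is stabilized by an $m$-policy scheduler with

$$m\le350\ln(2/\epsilon).$$

*Proof:* See Appendix D.

The policies, their probabilities and the thresholds depend on $\lambda$, on $\epsilon$ and on the channel distributions. Raising the thresholds serves only to reduce $c$ to at most $\ln(2/\epsilon)$. With the nominal thresholds, the same proof gives $O(c+\log(2/\epsilon))$ policies.

Without some control of this kind, the rates $\mu$ of Lemma 2 admit no uniform bound. Take $n$ uplinks of unit rate, each ON with probability $1/2$. To receive half of its symmetric share, a link needs $\mu_\ell\ge1/(4n)$. It must then be among the first $\log_2(4n)$ links of some policy, so at least $n/\log_2(4n)$ policies are required.

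The next theorem shows that the logarithm cannot be avoided, even by schedulers more powerful than those of Definition 1.

**Theorem 6.** For $m\ge1$, take $K=0$ and $U=(m+1)^2$ ON/OFF links of unit rate, each ON with probability $1-e^{-1/(m+1)}$. The vector $\lambda$ with all coordinates equal to $(1-e^{-(m+1)})/U$ belongs to $\mathcal R$.

Suppose that before each slot a scheduler selects, from the past and possibly at random, one of $m$ fixed priority policies and thresholds at least the nominal ones. If it stabilizes $(1-\epsilon)\lambda$, where $0\le\epsilon<1$, then

$$\epsilon\ge\frac{e^{-(m+1)}}{2m(m+1)^2}.\tag{6}$$

*Proof:* See Appendix E.

The obstruction is that the first link of the most frequent policy is offered more slots than it needs. It is related to the mean condition for complete mixability [11].

Let $m(\epsilon)$ be the least $m$ such that, for all cells and all $\lambda\in\mathcal R$, some $m$-policy scheduler stabilizes $(1-\epsilon)\lambda$. Theorems 5 and 6 give, as $\epsilon\to0$,

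$$\ln\frac1\epsilon-3\ln\ln\frac1\epsilon-O(1)\ \le\ m(\epsilon)\ \le\ 350\ln\frac2\epsilon .\tag{7}$$

For ON/OFF links, the low-complexity end of the trade-off can be found exactly. Put

$$\kappa=\min_{s>0}\frac{s}{(1+s)(1-e^{-s})}=0.7701\ldots$$

**Theorem 7.** Let $M=2$. For every $\lambda\in\mathcal R$ and $0\le\rho<\kappa$, some $1$-policy scheduler stabilizes $\rho\lambda$. No constant larger than $\kappa$ has this property for all ON/OFF cells.

*Proof:* See Appendix F.

## V. Numerical Values

The minimum defining $\kappa$ is attained at the positive solution $s\approx1.79$ of $e^s=1+s+s^2$. One policy therefore loses about 23% in the worst ON/OFF cell. For $m=2$, $5$ and $10$, the bound (6) is about $1.4\times10^{-3}$, $6.9\times10^{-6}$ and $6.9\times10^{-9}$.

For $\epsilon=10^{-2}$, Theorem 5 gives at most 1854 policies. It thus improves on the linear Carathéodory bound only in large cells. We have not optimized the constant 350.

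## VI. Conclusion

Under independent fading and with adjustable thresholds, the worst-case number of priority policies needed at one operating point is $\Theta(\log(1/\epsilon))$. The upper bound is uniform in the number of users, the number of bit rates and the channel distributions. The leading constant in (7) remains open.

## Appendix

### A. Proof of Lemma 2

**Step 1.** *Part (i).*

In a stable system, the cumulative output of link $\ell$ divided by the time converges to $\hat\lambda_\ell$ in probability. This ratio is bounded by $r_1$, so it also converges in mean.

Fix positive link weights $\omega$. In any slot, the weighted output is at most the largest $\omega_\ell r_k$ among the entries that meet their nominal thresholds. Sorting the entries by decreasing $\omega_\ell r_k$ gives a priority policy that offers exactly this amount when no queue is empty. Hence

$$\langle\omega,\hat\lambda\rangle\le\max_{x\in\mathcal B(a)}\langle\omega,Tx\rangle .$$

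By continuity, this holds for all $\omega\ge0$ and all $\lambda\in\mathcal R$. The separation theorem then places $\hat\lambda$ in the closed convex set $T\mathcal B(a)-\mathbb R_+^n$.

**Step 2.** *Part (ii).*

Let $C_\ell(t)$ be the rate that link $\ell$ would get in slot $t$ if no queue were empty. The vectors $C(t)$ are i.i.d. with mean $\mu$. Empty queues only remove competitors, so the cumulative input $A_\ell$ and output $D_\ell$ satisfy

$$D_\ell(t+1)\ge\min\{D_\ell(t)+C_\ell(t),\ A_\ell(t)\}.$$

By induction, the outputs dominate those of a reference system in which equality holds. The total backlog of each communication is therefore at most its reference backlog. In the reference system, a communication is one queue or two queues in series, with i.i.d. service whose mean exceeds the arrival rate whenever that rate is positive. This system is stable by Loynes' theorem [12]. ∎

### B. Proof of Lemma 3

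Step 1 shows when two sets can be merged, step 2 builds the tree, and step 3 proves (4).

**Step 1.** *Merging two sets.*

Apply (2) to $S$ and to $E\setminus S$. This gives $e^{-(c-a(S))}\le\theta_S\le1$. Hence, with $\tau_S=-\ln\theta_S$, the closed interval

$$I_S=[\tau_S,\ \tau_S+a(S)]$$

lies in $[0,c]$.

Let $A$ and $B$ be disjoint sets whose intervals meet. Equivalently, $\theta_A\ge q_B\theta_B$ and $\theta_B\ge q_A\theta_A$. Put $S=A\cup B$ and

$$t_A=\frac{\theta_A-q_B\theta_B}{1-q_Aq_B}\ge0,\qquad t_B=\frac{\theta_B-q_A\theta_A}{1-q_Aq_B}\ge0 .$$

Substitution gives (3). In particular $q_B\theta_S\le\theta_A\le\theta_S$ and $q_A\theta_S\le\theta_B\le\theta_S$. These inequalities imply $\sigma_S\ge0$ and $I_S\supseteq I_A\cup I_B$.

The two logarithms in (4) equal $\tau_S+a(B)-\tau_A$ and $\tau_S+a(A)-\tau_B$. Since $\tau_S\le\min\{\tau_A,\tau_B\}$,

$$\sigma_S\le\min\{a(B),\ \tau_B+a(B)-\tau_A,\ a(A),\ \tau_A+a(A)-\tau_B\}=|I_A\cap I_B| .$$

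We call the last quantity the *overlap* of the merge.

**Step 2.** *Construction of the tree.*

Insert the entries by nonincreasing mass. Between insertions, the inserted entries are partitioned into sets with pairwise disjoint intervals. To insert $i$, call $\{i\}$ the active set. While the interval of the active set meets that of another set, merge the two and call their union active.

At the end, we have pairwise disjoint closed subintervals of $[0,c]$ with total length $c$. There can be only one. The merges thus form a tree with root $E$.

**Step 3.** *Total overlap.*

During the insertion of $i$, let $V$ be the length of the part of the active interval that is covered by the other intervals. Initially $V\le a_i$.

Suppose that the active set $A$ merges with $B$, with overlap $o\le V$. The set $I_A\cup I_B$ meets the remaining intervals in length $V-o$. The interval $I_{A\cup B}$ contains this set and is longer by exactly $o$. So $V$ does not increase. Every overlap during this insertion is therefore at most $a_i$, and hence at most the mass of any entry inserted so far.

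Give each set a representative entry. At each merge, retire one of the two representatives and charge the overlap to it. Each entry is charged at most once, by at most its mass. This proves (4). ∎

### C. Proof of Theorem 4

We go down the tree of Lemma 3. A node $S$ is *light* if $a(S)\le\ln2$, and *heavy* otherwise. Step 1 reduces the theorem to one equation per node, step 2 treats light nodes, and step 3 sets up the invariants. Steps 4 and 5 treat heavy nodes, and step 6 counts the orders.

**Step 1.** *One equation per node.*

An order under construction is called a *row*. The rows $j\ge1$ have positive weights $w_j$ of sum $1-\delta$. There is also a *reserve*, with index $0$ and weight $w_0=\delta$.

Each index $j$ has a *value* $u_j^S$ at node $S$, starting from $u_j^E=w_j$. To *solve* a node $S$ with children $A$ and $B$ is to choose $\beta_0\in[0,1]$, and $\beta_j\in\{0,1\}$ for $j\ge1$, such that

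$$\sum_{j\ge0}\beta_ju_j^S=t_B.\tag{8}$$

Here $\beta_j$ is the probability that index $j$ places $B$ before $A$. The values at the children are

$$u_j^A=(1-\beta_j+\beta_jq_B)\,u_j^S,\qquad u_j^B=\big(\beta_j+(1-\beta_j)q_A\big)\,u_j^S.\tag{9}$$

By (3), (8) and induction, $\sum_ju_j^S=\theta_S$ at every node reached.

Suppose that all internal nodes are solved. Row $j$ then defines an order $\pi_j$. The reserve, with independent decisions at the nodes, defines a random order, and we let $z\in\mathcal B(a)$ be the mean of its vector (1). At a leaf $\{i\}$, the product $(1-e^{-a_i})u_j^{\{i\}}$ equals $w_jy_i^{\pi_j}$ for $j\ge1$, and $\delta z_i$ for $j=0$. These products sum to $(1-e^{-a_i})\theta_{\{i\}}=x_i$, which is the identity in (5).

**Step 2.** *Light nodes.*

We use the classical subset-sum criterion:

> **(SS)** Suppose $d_0>0$ and $0\le d_j\le d_0+\dots+d_{j-1}$ for all $j\ge1$. Then the sums $\sum_j\beta_jd_j$, with $\beta_0\in[0,1]$ and all other $\beta_j\in\{0,1\}$, fill the interval $[0,\sum_jd_j]$.

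It follows by induction, because $[0,D]\cup[d,d+D]$ is an interval when $0\le d\le D$.

Suppose that a light node $S$ satisfies

$$u_j^S\le\tfrac12\sum_{j'<j}u_{j'}^S\qquad\text{for all }j\ge1.\tag{10}$$

By (9), at every node $S'$ of its subtree we have $u_j^S/2\le u_j^{S'}\le u_j^S$, whatever decisions are taken in between. Thus (SS) applies to the values at $S'$, and the target in (8) lies in $[0,\theta_{S'}]$. The whole subtree of $S$ can therefore be solved.

**Step 3.** *Windows and invariants.*

The rows are grouped into consecutive *windows* $s=1,\dots,W$ of three rows each. Some nodes will be declared *tracked*, and they stay tracked until the end.

At a tracked node $S$, each window has a nominal value $\nu_s^S>0$. We maintain the following invariant for the three numbers $\xi_j=\ln(u_j^S/\nu_s^S)$ of each window:

$$\max_j\xi_j-\min_j\xi_j\le\ln2,\qquad\Big|\sum_j\xi_j\Big|\le\ln2.\tag{11}$$

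It implies $|\xi_j|\le\ln2$, that is,

$$\nu_s^S/2\le u_j^S\le2\nu_s^S.\tag{12}$$

Put $\nu_0^S=u_0^S$ and define

$$N_s^S=\nu_0^S+\dots+\nu_s^S,\qquad h_s^S=\ln\frac{N_s^S}{N_{s-1}^S},\qquad h_s=\max_{S\text{ tracked}}h_s^S,\qquad H=\sum_{s=1}^Wh_s .$$

Initially only the root is tracked. There is one window, whose three weights and nominal value all equal $(1-\delta)/3$. Thus (11) holds and $H\le\ln(1/\delta)$.

**Step 3.a.** *Cutting a window.*

For $0<\psi<1$, a *cut* replaces window $s$ by two consecutive copies. Their weights, values and nominal values are multiplied by $\psi$ and $1-\psi$ respectively, and they inherit all decisions already taken. A cut preserves (11) and all solved equations. It does not change $h_{s'}$ for the other windows.

With $\varrho=\nu_s^S/N_{s-1}^S$, the cut splits $h_s^S=\ln(1+\varrho)$ into

$$\ln(1+\psi\varrho)\qquad\text{and}\qquad\ln\frac{1+\varrho}{1+\psi\varrho}.$$

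All three expressions increase with $\varrho$, so one tracked node maximizes all three. Hence a cut splits $h_s$ into two parts and **leaves $H$ unchanged**. By continuity, $\psi$ can be chosen to make the parts equal. We call such a cut a *bisection*.

Before solving a tracked node, we bisect windows with $h_s>\ln(9/8)$ until none remains. Then, at all tracked nodes,

$$\nu_s^S\le N_{s-1}^S/8\qquad\text{for all }s\ge1.\tag{13}$$

For a row in window $s$, (12) and (13) give a value of at most $N_{s-1}^S/4$. The earlier values sum to at least $N_{s-1}^S/2$. So a tracked light node satisfies (10), and step 2 solves its subtree.

**Step 3.b.** *Scaling an initial segment.*

Consider one sequence of nominal values and its terms $\ln(N_s/N_{s-1})$, whose sum is $\ln(N_W/N_0)$. Multiplying all nominal values by a common factor changes no term. Now multiply only $\nu_0,\dots,\nu_v$ by a factor $\phi$.

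- If $\phi\ge1$, no term increases.
- If $\phi\le1$, no term decreases, and the total increase is

$$\ln\frac{N_W^{\rm new}}{\phi\,N_W^{\rm old}}\le\ln\frac1\phi.\tag{14}$$

**Step 4.** *A tracked heavy node $S$ with a light child $B$.*

Put $b=a(B)\le\ln2$, and omit the superscript $S$. Let $g_s(k)$ be the sum of the $k$ largest values in window $s$. Put $k_s=2$ if $\sum_j\xi_j\ge0$ in this window, and $k_s=1$ otherwise.

We call window $s$ *steered* if $\beta_j=1$ exactly on its $k$ rows of largest value, for some $k\in\{k_s,k_s+1\}$. Ties are broken arbitrarily.

**Step 4.a.** *Solving the node.*

We claim that (8) has a solution of the following form, for some $0\le v\le W$.

- Windows $1,\dots,v$ are steered.
- All rows of the later windows have the same decision, either $0$ or $1$.
- We have $\beta_0\ge1/2$, unless all rows have decision $0$.

Put $d_0=u_0/2$, $d_s=g_s(k_s+1)-g_s(k_s)$ and $D_s=d_0+\dots+d_s$. By (12), $D_s\ge N_s/2$. By (12) and (13),

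$$d_s\le g_s(k_s)\le4\nu_s\le D_{s-1}.\tag{15}$$

Let $\beta_0$ range over $[1/2,1]$ and let windows $1,\dots,v$ be steered. By (SS), the contribution of the reserve and these windows to (8) fills the interval

$$J_v=[C_v,\ C_v+D_v],\qquad C_v=u_0/2+\sum_{s=1}^vg_s(k_s).$$

If the later rows have decision $0$, the left side of (8) fills $J_v$. If they have decision $1$, it fills $J'_v=J_v+\sum_{s>v}g_s(3)$.

By (15), the left endpoint of $J_v$ belongs to $J_{v-1}$. The right endpoint of $J'_v$ lies below that of $J'_{v-1}$ by $g_v(3)-g_v(k_v+1)$. This difference is between $0$ and $2\nu_v\le D_{v-1}$, so $J'_v$ meets $J'_{v-1}$. Thus consecutive intervals meet in the chain

$$J_0,\ J_1,\ \dots,\ J_W=J'_W,\ \dots,\ J'_1,\ J'_0 .$$

Since $u_0/2\in J_0$ and $\theta_S\in J'_0$, the chain covers $[u_0/2,\theta_S]$. A target $t_B<u_0/2$ is met by the reserve alone, with $v=0$. The claim follows.

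**Step 4.b.** *The child $B$ satisfies (10).*

Consider a row $j$ in window $s$.

If some row of this window has decision $1$, then $\beta_0\ge1/2$ and each earlier window has a row with decision $1$. Such rows keep their values at $B$. So the values at $B$ that precede $j$ sum to at least $N_{s-1}/2$, while $u_j^B\le2\nu_s\le N_{s-1}/4$.

Otherwise $u_j^B=q_Au_j\le q_AN_{s-1}/4$. By (9), the earlier values at $B$ sum to at least $q_AN_{s-1}/2$.

In both cases (10) holds. We solve the subtree of $B$ at once by step 2.

**Step 4.c.** *The child $A$ becomes tracked.*

By (9), passing from $S$ to $A$ multiplies the rows with decision $1$ by $e^{-b}$ and leaves the other rows unchanged. In a window after $v$, the three values change by the same factor, and we multiply the nominal value by that factor. In windows $1,\dots,v$, we put $\nu_s^A=e^{-2b/3}\nu_s$.

We check (11) in a steered window. Between a row with decision $1$ and a row with decision $0$, the difference of the $\xi_j$ was in $[0,\ln2]$. It decreases by $b\le\ln2$, so its absolute value stays at most $\ln2$. The other differences do not change.

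If $k$ rows have decision $1$, the sum of the $\xi_j$ changes by $(2-k)b$. By the choice of $k_s$, this change is $0$ or $-b$ when the sum was nonnegative. It is $0$ or $b$ when the sum was negative. So (11) holds at $A$.

We have $\nu_0^A/\nu_0\in[e^{-b},1]$. Up to a common factor, $\nu^A$ is thus obtained from $\nu$ by two scalings. The first multiplies $\nu_0,\dots,\nu_v$ by a factor of at least $e^{-2b/3}$. The second multiplies $\nu_0$ by a factor of at least $e^{-b/3}$. By step 3.b, $\sum_s(h_s^A-h_s^S)^+\le b$. Tracking $A$ therefore increases $H$ by at most $a(B)$.

**Step 5.** *A tracked node $S$ with two heavy children.*

Name the children so that $\sigma_S=\ln\big(\theta_A/(q_B\theta_S)\big)$.

If $t_B\le u_0^S$, take $\beta_0=t_B/u_0^S$, give all rows decision $0$, and put $v=0$. Otherwise, after at most one cut, there is $v$ such that the reserve and windows $1,\dots,v$ have total value exactly $t_B$. Give them decision $1$, and give the other rows decision $0$. In both cases (8) holds.

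The decisions are constant within each window. We track both children and multiply each nominal value by the same factor as its rows, which preserves (11).

For $B$, up to the common factor $q_A$, the initial segment $0,\dots,v$ is multiplied by a factor of at least $1$. This does not increase $H$.

For $A$, that segment is multiplied by some $\phi\in[q_B,1]$ and the rest is unchanged. By (12), $N_W^X\le\theta_X\le6N_W^X$ at every tracked node $X$. So by (14), $H$ increases by at most

$$\ln\frac{N_W^A}{\phi N_W^S}\le\ln\frac{6\,\theta_A}{q_B\theta_S}=\sigma_S+\ln6 .$$

**Step 6.** *Number of rows.*

Each child of a solved heavy node is either tracked or has its whole subtree solved. The procedure therefore solves every internal node.

The light children of heavy nodes are pairwise disjoint, so step 4 adds at most $c$ to $H$ in total. Let $P$ be the number of nodes with two heavy children. It is at most the number of minimal heavy nodes. These are disjoint, so $P\le c/\ln2$. With (4), the final value of $H$ satisfies

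$$H\le\ln(1/\delta)+c+c+P\ln6\le\ln(1/\delta)+4.6\,c .$$

Put $h^*=\frac12\ln(9/8)>1/17$ and $\Psi=\sum_s\min\{h_s,h^*\}$, so that $0\le\Psi\le H$. Neither tracking a node nor making a cut decreases $\Psi$. Each bisection increases it by $h^*$. Hence there are at most $17H$ bisections, and at most $P$ other cuts. Consequently

$$W\le1+P+17H\le1+17\ln(1/\delta)+80\,c .$$

The number of rows is $3W$, which proves (5). ∎

### D. Proof of Theorem 5

Put $\eta=\epsilon/2$ and $L=\ln(1/\eta)$. By Lemma 2, there is $x\in\mathcal B(a)$ with $\hat\lambda\le Tx$. Step 1 reduces the total mass to at most $L$, step 2 applies Theorem 4, and step 3 shows that the resulting orders are priority policies.

**Step 1.** *Choice of the thresholds.*

We find masses $0<a'\le a$ with $a'(E)\le L$, and a point $x'\in\mathcal B(a')$ with $x'\ge(1-\eta)x$.

If $a(E)\le L$, take $a'=a$ and $x'=x$. Otherwise, note that all $x_i$ are positive by (1). By continuity there is $\tau>0$ for which the masses

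$$a'_i=\min\{a_i,\ x_i/\tau\}$$

sum to $L$.

Fix $S\subseteq E$ and let $S_1=\{i\in S:a'_i=a_i\}$. Consider the affine function

$$g(s)=x(S_1)+\tau\,\big(s-a(S_1)\big),\qquad a(S_1)\le s\le L .$$

At the left endpoint, $g(s)\le1-e^{-s}$ by (2). At the right endpoint, $g(L)\le x(E)\le1$, because $\tau a'_i\le x_i$ for all $i$. Thus $(1-\eta)g(s)\le1-e^{-s}$ at both endpoints, and by concavity also between them.

At $s=a'(S)$ we have $g(s)=x(S)$. So $(1-\eta)x$ satisfies the inequalities in (2) for the masses $a'$, and the required $x'$ exists. From now on we use thresholds that realize $a'$.

**Step 2.** *From an additive to a relative error.*

Let $c=a'(E)$ and $x_i^\circ=a'_i(1-e^{-c})/c$. By concavity, $x^\circ\in\mathcal B(a')$. Since $(1-e^{-c})/c\ge1/(1+c)$, every $z\in\mathcal B(a')$ satisfies

$$z_i\le a'_i\le(1+L)\,x_i^\circ.\tag{16}$$

Let $x^*$ maximize $\langle\mathbf 1,T\tilde x\rangle$ over $\tilde x\in\mathcal B(a')$, subject to

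$$T\tilde x\ge(1-\eta)Tx'+\eta Tx^\circ.\tag{17}$$

This linear program is feasible, since $(1-\eta)x'+\eta x^\circ\in\mathcal B(a')$. Apply Theorem 4 to $x^*$ with $\delta=\eta/(1+L)$. By (16) and (17),

$$\sum_jw_jTy^{\pi_j}=Tx^*-\delta Tz\ \ge\ (1-\eta)Tx'\ \ge\ (1-\eta)^2\hat\lambda.\tag{18}$$

We have $\ln(1/\delta)\le2L$ and $L\ge\ln2$. The number of orders is thus at most $3+342L\le350L$.

**Step 3.** *The orders are priority policies.*

By linear programming duality, there are multipliers $\zeta\ge0$ for (17) such that $x^*$ maximizes $\langle\omega,T\tilde x\rangle$ over all of $\mathcal B(a')$, where $\omega=\mathbf 1+\zeta>0$. Each $y^{\pi_j}$ has positive weight in a convex decomposition of $x^*$, so it is also a maximizer.

By (1), swapping two adjacent entries moves a positive probability from the earlier entry to the later one and changes nothing else. A maximizing order is therefore sorted by nonincreasing $\omega_\ell r_k$. In particular, it lists the entries of each link by decreasing rate, so it is a priority policy.

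Add the unused weight $\delta$ to $w_1$. Since $(1-\eta)^2>1-\epsilon$, Lemma 2(ii) and (18) show that this scheduler stabilizes $(1-\epsilon)\lambda$. ∎

### E. Proof of Theorem 6

Put $c=m+1$, $n=c^2$ and $p=1-e^{-1/c}$. Here ON always refers to the nominal thresholds. The uniform mixture of all orders offers each link the rate $(1-e^{-c})/n$, so $\lambda\in\mathcal R$ by Lemma 2(ii). Step 1 bounds the output of one slot, and step 2 averages over time.

**Step 1.** *One slot.*

Condition on the past and on the scheduler's selection. Let $Z$ be the amount sent by the first link of the selected policy. It depends only on the current SNR of that link, and $\mathbb EZ\le p$.

If all other links are OFF, the total output is $Z$. Otherwise it is at most $1$. The conditional mean output is thus at most

$$1-(1-p)^{n-1}(1-\mathbb EZ)\ \le\ 1-e^{-c}-e^{-c}\,(p-\mathbb EZ).\tag{19}$$

**Step 2.** *Time averages.*

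For each policy $j$, consider the expected fraction of slots in which it is selected. Consider also the expected total amount sent by its first link in those slots, divided by the horizon. Along a subsequence of horizons, these converge to limits $w_j$ and $v_j$ for all $j$.

Choose $j$ with $w_j\ge1/m$. By stability, the total throughput is $(1-\epsilon)(1-e^{-c})$. Averaging (19) gives

$$w_jp-v_j\le\epsilon\,e^c .$$

No link sends more than it receives, so $v_j\le1/n$. Using $p\ge1/c-1/(2c^2)$, we obtain

$$\epsilon\,e^c\ge\frac pm-\frac1{c^2}\ge\frac{c-\frac12-m}{mc^2}=\frac1{2mc^2}.$$

This is (6). ∎

### F. Proof of Theorem 7

Normalize $r_1=1$. The entries are now links, with ON probabilities $p_i=1-e^{-a_i}$.

**Step 1.** *Achievability.*

Choose $x\in\mathcal B(a)$ with $\hat\lambda\le x$, and number the links by nonincreasing $x_i/a_i$. Put $X_i=x_1+\dots+x_i$ and $s_i=a_1+\dots+a_i$. Then $x_i/a_i\le X_i/s_i$, and $X_i\le1-e^{-s_i}$ by (2). Hence

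$$X_{i-1}+\frac{x_i}{p_i}=X_i+\frac{x_i}{e^{a_i}-1}\le X_i\Big(1+\frac1{s_i}\Big)\le\frac1\kappa .$$

It follows that $p'_i=\kappa x_i/(1-\kappa X_{i-1})$ lies in $(0,p_i]$. Raise the thresholds so that link $i$ meets its threshold with probability $p'_i$, and use the order $1,2,\dots$

By telescoping, $\prod_{j<i}(1-p'_j)=1-\kappa X_{i-1}$. Link $i$ is therefore offered exactly $\kappa x_i$, and Lemma 2(ii) applies.

**Step 2.** *Sharpness.*

Take $n$ UE2BS links of mass $s/n$ each, where $s$ attains the minimum defining $\kappa$. The vector with all coordinates equal to $\lambda_0=(1-e^{-s})/n$ lies in $\mathcal R$. Suppose that one policy stabilizes $\rho$ times this vector.

The first $n-1$ links occupy at least a fraction $(n-1)\rho\lambda_0$ of the slots. The last link can use only the remaining slots. Its current channel is independent of whether a slot remains, and it is ON with probability at most $s/n$. Hence

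$$\rho\lambda_0\le\frac sn\big(1-(n-1)\rho\lambda_0\big).$$

If this holds for all $n$, letting $n\to\infty$ gives $\rho\,(1-e^{-s})(1+s)\le s$. Thus $\rho\le\kappa$. ∎

## References

[1] R. Ibrahim, M. Assaad, B. Sayrac and A. Ephremides, "Stability analysis of TDD networks revisited: A trade-off between complexity and precision," arXiv:1711.02758, 2017.

[2] L. Tassiulas and A. Ephremides, "Dynamic server allocation to parallel queues with randomly varying connectivity," *IEEE Trans. Inf. Theory*, vol. 39, no. 2, 1993.

[3] N. Soprano-Loto, U. Ayesta and I. M. Verloop, "On the stability of scheduling under a randomly varying channel: insights from generalised network flows and cephoids," arXiv:2612.22505, 2026.

[4] Q. Li and R. Negi, "Greedy maximal scheduling in wireless networks," arXiv:1007.4840, 2010.

[5] Y. Cai, C. Daskalakis and S. M. Weinberg, "An algorithmic characterization of multi-dimensional mechanisms," in *Proc. ACM STOC*, 2012.

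[6] V. Mirrokni, R. Paes Leme, A. Vladu and S. C.-W. Wong, "Tight bounds for approximate Carathéodory and beyond," arXiv:1512.08602, 2015.

[7] C. W. Combettes and S. Pokutta, "Revisiting the approximate Carathéodory problem via the Frank-Wolfe algorithm," arXiv:1911.04415, 2019.

[8] V. Valls, G. Iosifidis and L. Tassiulas, "Birkhoff's decomposition revisited: Sparse scheduling for high-speed circuit switches," arXiv:2011.02752, 2020.

[9] B. Rimoldi and R. Urbanke, "A rate-splitting approach to the Gaussian multiple-access channel," *IEEE Trans. Inf. Theory*, vol. 42, no. 2, 1996.

[10] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in *Combinatorial Structures and Their Applications*, Gordon and Breach, 1970.

[11] B. Wang and R. Wang, "The complete mixability and convex minimization problems with monotone marginal densities," *J. Multivariate Anal.*, vol. 102, 2011.

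[12] R. M. Loynes, "The stability of a queue with non-independent inter-arrival and service times," *Proc. Cambridge Philos. Soc.*, vol. 58, 1962.
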